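# The Exact Reach of Offline Policy Improvement with Action Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks which policies can still be matched, with no loss at all, when the actions in an offline dataset are mislabeled by an unknown mechanism at rate at most $c$. Suppose that the behavior policy is known and $c\le 1/3$. In the infinite-sample limit, we compute one policy that is at least as good, at every state of the true MDP, as every policy that changes the odds between any two actions by a factor of at most $1/c-2$. On large action spaces this factor is optimal for every behavior policy, and above $c=1/3$ no improvement can be guaranteed. If the behavior policy is known only up to an odds ratio $\kappa$, the exact factor is $1/c-1-\kappa$. The optimal method is the value recursion of implicit Q-learning at one specific expectile level, followed by a filter. With finitely many samples, a pessimistic version attains the noiseless statistical rate for a fixed discount factor, up to a logarithm.

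**Keywords** Offline reinforcement learning · Action noise · Safe policy improvement · Expectile

## 1 Introduction

Offline reinforcement learning (RL) uses trajectories of a behavior policy in a Markov decision process (MDP) to find a better policy. When the data were logged carelessly or for another purpose, the recorded actions can differ from the executed ones. Li, Gangwani and Ying [10] modeled this *action noise* by a misclassification tensor and studied the plug-in policy $\check\pi^\star$, which is optimal for the polluted model. Let $c_\eta$ be the largest misclassification rate, $c_\pi$ the smallest behavior probability and $\gamma$ the discount factor. They proved that, with infinitely many samples,

$$
\|v^{\pi^\star}-v^{\check\pi^\star}\|_\infty\le \frac{2\phi}{(1-\gamma)^2},\qquad \phi:=\frac{c_\eta}{c_\pi(1-c_\eta)}. \tag{1}
$$

Such a bound does not say whether the learned policy should replace the behavior policy. It is vacuous unless the noise rate is of order $(1-\gamma)c_\pi$ or smaller. Moreover, we will see that the plug-in policy can be worse than the behavior policy at any positive noise rate.

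We therefore ask a different question. *How far from the behavior policy can a competitor be, if a learner with mislabeled data must match it without any additive error?* We call this distance the *reach*. It has a closed form that does not involve the horizon, the number of states or $c_\pi$.

### 1.1 Related Works

The closest work is [10], whose noise model we adopt. Bian, Zhou and Cui [2] identify policy values from mislabeled actions when the label, the reward and the next state are conditionally independent and each is informative about the true action. Schur [14] identifies latent actions from several demonstrators. We make neither assumption, and the true model is not identifiable in our setting.

Corruption-robust offline RL [16–18] allows more general contamination and gives bounds with an additive corruption term. In particular, Yang et al. [16] observed that implicit Q-learning (IQL) [8] is unusually robust, and proved an additive bound for its policy extraction step. Safe policy improvement aims to do no worse than a baseline under sampling or model error [9, 12], or under confounding [7]. These works do not treat mislabeled actions.

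Misclassification has a long history in statistics. For a binary exposure, moderate outcome-independent errors shrink an effect without changing its sign [4]. With more categories the sign can change [5]. Molinari [11] studies the distributions compatible with restrictions on an unknown misclassification matrix.

The ingredients of our method are known. Expectile backups come from IQL [8]. An upper expectile is a maximum of expectations over densities with a bounded ratio of largest to smallest value [1], and the corresponding implicit policy of IQL is described in [6]. Filtering actions by their estimated values appears in [3, 15]. To our knowledge, the guarantee under action noise, the expectile level that it requires and the matching lower bound are new.

### 1.2 Comparison and Contributions

In the bounds of [10, 16–18], corrupted data cost an additive error. We show that the cost of action noise can instead be charged entirely to the class of competitors, and we determine how large that class can be. Let $c$ bound the noise rate, and let the behavior policy be known up to an odds ratio $\kappa\ge1$.

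- An expectile recursion at level $\tau=1-\kappa c^2/((1-2c)(1-\kappa c))$, followed by a filter, matches every policy within odds ratio $1/c-1-\kappa$ of the behavior policy (Theorems 2 and 4). For $\kappa=1$ and $c=c_\eta\le1/3$, its suboptimality is also at most half of (1) (Corollary 3).
- On large action spaces, no learner attains a larger odds ratio. For $c>1/(2+\kappa)$, no improvement can be guaranteed (Theorem 5 and Corollary 6).
- With $n$ samples per state, the guarantee holds up to an error that vanishes at rate $n^{-1/2}$ and does not involve $c_\pi$ (Theorem 9). For $\kappa=1$ and $c\le 1/4$, its dependence on $c$, $|A|$ and $n$ is optimal up to a logarithm, even for noiseless data (Proposition 10).

### 1.3 Contents

Section 2 sets up the model and defines the reach. Section 3 determines the reach in the infinite-sample limit and gives examples. Section 4 adds the statistical error. Section 5 discusses limitations and open questions.

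## 2 Preliminaries

We refer to [13] for standard facts about MDPs. Inequalities between vectors are entrywise.

### 2.1 Infinite-Horizon

Let $(S,A,P,r,\gamma)$ be a finite MDP with $|A|\ge2$, $r_{sa}\in[0,1]$ and $0<\gamma<1$. A policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. The inverse has nonnegative entries and row sums $1/(1-\gamma)$. Hence, for any vector $v$ and number $t$,

$$
r^\pi+\gamma P^\pi v\le v+t\mathbf 1\quad\Longrightarrow\quad v^\pi\le v+\frac{t}{1-\gamma}\mathbf 1, \tag{2}
$$

and the same holds with both inequalities reversed.

The data come from a behavior policy $\bar\pi$ with positive entries, and $c_\pi:=\min_{s,a}\bar\pi_{sa}$. Action $a$ at state $s$ is recorded as $j$ with probability $\eta_{saj}$, independently of the reward and the next state. The noise rate is $c_\eta:=\max_{s,a}(1-\eta_{saa})<1$. As in [10], the polluted policy and model are

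$$
\check\pi_{sa}=\sum_j\bar\pi_{sj}\eta_{sja},\qquad
\check r_{sa}=\frac{\sum_j\bar\pi_{sj}\eta_{sja}r_{sj}}{\check\pi_{sa}},\qquad
\check P_{sa\cdot}=\frac{\sum_j\bar\pi_{sj}\eta_{sja}P_{sj\cdot}}{\check\pi_{sa}}. \tag{3}
$$

For policies with positive entries, define the odds ratio and the competitor classes

$$
\mathrm{OR}(\pi,\pi'):=\max_{s,a,j}\frac{\pi_{sa}/\pi_{sj}}{\pi'_{sa}/\pi'_{sj}},\qquad
\Pi_L:=\{\pi:\mathrm{OR}(\pi,\bar\pi)\le L\}.
$$

Thus $\Pi_1=\{\bar\pi\}$, and the union of all the classes is dense in the set of policies. A policy belongs to $\Pi_L$ exactly when, at each state, it has the form

$$
\pi_{sa}=\frac{u_a\bar\pi_{sa}}{Z},\qquad u\in[1,L]^A,\qquad Z=\sum_a u_a\bar\pi_{sa}\ge1. \tag{4}
$$

A learner receives the data, numbers $c\in(0,1)$ and $\kappa\ge1$, and a positive *reference policy* $\mu$. An instance $(P,r,\bar\pi,\eta)$ is *admissible* if

$$
c_\eta\le c\qquad\text{and}\qquad \mathrm{OR}(\mu,\bar\pi)\le\kappa .
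$$

The case $\kappa=1$ is that of a known behavior policy. The tensor $\eta$ is always unknown.

In the infinite-sample limit, the data consist of the law of the recorded trajectories. A possibly randomized learner *reaches* $L$ if, on every admissible instance, the expected true value of its output is at least $v^\pi$ for all $\pi\in\Pi_L$.

### 2.2 Finite-Horizon

For an undiscounted MDP with horizon $H$, the rewards, transitions and policies carry a time index $h=0,\dots,H-1$. The values satisfy $v_h^\pi=r_h^\pi+P_h^\pi v_{h+1}^\pi$, with terminal reward $v_H^\pi=r_H$. Formula (3) applies at each time, and the maximum defining $\mathrm{OR}$ also runs over $h$.

## 3 Infinite-Sample Analysis of the Reach

We first construct the learner and then prove that it is optimal. Except in Sect. 3.3 and Proposition 7, we assume that $c\le1/(2+\kappa)$, and we set

$$
\Lambda:=\frac1c-1-\kappa\ge1,\qquad \omega:=\frac{\kappa c}{1-2c}\in(0,1].
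$$

### 3.1 Infinite-Horizon

For $y\in\mathbb R^A$, write $\langle y\rangle=\sum_a y_a$ and $\langle y\rangle_\pm=\sum_a\max(\pm y_a,0)$. Define

$$
\Phi(y):=(1-\omega)\langle y\rangle_++c\omega\langle y\rangle .
$$

The next lemma uses this one function to bound the competitors from above and the learner from below.

**Lemma 1** *Let $\eta$ be a row-stochastic matrix with diagonal entries at least $1-c$. Let $x\in\mathbb R^A$ and $y=\eta^\top x$. Then*

$$
c\,u^\top x\le\Phi(y)\qquad\text{for all }u\in[1,\Lambda]^A, \tag{5}
$$

$$
(1-c)\,w^\top x\ge w^\top y-\omega\big(\langle y\rangle_+-c\langle y\rangle\big)\qquad\text{for all }w\in[0,\kappa]^A. \tag{6}
$$

*If $w^\top y\ge\langle y\rangle_+$, the right side of (6) is at least $\Phi(y)$.*

**Proof** Write $\eta=(1-c)I+cK$ with $K$ row-stochastic. For every vector $w$,

$$
w^\top y=(1-c)w^\top x+c(Kw)^\top x, \tag{7}
$$

and the entries of $Kw$ lie between $\min_a w_a$ and $\max_a w_a$. Taking $w=\mathbf 1$ gives $\langle y\rangle=\langle x\rangle$. Taking the indicator of $\{a:x_a>0\}$ gives

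$$
\langle y\rangle_+\ge(1-c)\langle x\rangle_+-c\langle x\rangle_-=(1-2c)\langle x\rangle_++c\langle y\rangle .
$$

Therefore

$$
(1-2c)\langle x\rangle_+\le\langle y\rangle_+-c\langle y\rangle. \tag{8}
$$

Since $c(\Lambda-1)=(1-2c)(1-\omega)$, we obtain

$$
c\,u^\top x\le c(\Lambda-1)\langle x\rangle_++c\langle x\rangle
\le(1-\omega)\big(\langle y\rangle_+-c\langle y\rangle\big)+c\langle y\rangle=\Phi(y).
$$

For $w\in[0,\kappa]^A$, we have $c(Kw)^\top x\le\kappa c\langle x\rangle_+=\omega(1-2c)\langle x\rangle_+$. Together with (7) and (8), this proves (6). The last claim follows from the definition of $\Phi$. □

Let $p$ be a probability vector on $A$, let $q\in\mathbb R^A$, and let $\xi\ge0$. The function $b\mapsto\Phi\big((p_a(q_a-b))_a\big)$ is a strictly decreasing bijection of $\mathbb R$. Denote by $\mathcal E_{p,\xi}(q)$ the point where it equals $\xi$. This point is at most $\max_a q_a$.

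The map $\mathcal E_{p,\xi}$ is nondecreasing in $q$ and commutes with the addition of constants. It is therefore 1-Lipschitz in the infinity norm. Moreover,

$$
\Phi(y)=(1-\kappa c)\big[\tau\langle y\rangle_+-(1-\tau)\langle y\rangle_-\big],\qquad
\tau:=1-\frac{\kappa c^2}{(1-2c)(1-\kappa c)}, \tag{9}
$$

so $\mathcal E_{p,0}(q)$ is the $\tau$-expectile of $q$ under $p$.

The learner has two steps.

- **Value step.** Solve
$$
V_s=\mathcal E_{\check\pi_s,0}(\check q_{s\cdot}),\qquad \check q_{sa}=\check r_{sa}+\gamma\check P_{sa\cdot}V. \tag{10}
$$
The right side is a $\gamma$-contraction in $V$, so value iteration converges to the unique solution.
- **Filter step.** Let $B_s=\{a:\check q_{sa}\ge V_s\}$, which is nonempty. Output the policy $\pi^{\mathrm F}$ obtained by conditioning each $\mu_s$ on $B_s$.

Equation (10) is the fixed-point equation of IQL on the mislabeled data. To execute $\pi^{\mathrm F}$, one samples from the reference policy until an action passes the filter.

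**Theorem 2** *On every admissible instance,*

$$
v^\pi\le V\le v^{\pi^{\mathrm F}}\qquad\text{for all }\pi\in\Pi_\Lambda. \tag{11}
$$

*In particular, the learner reaches $\Lambda=1/c-1-\kappa$, and $v^{\pi^{\mathrm F}}\ge v^{\bar\pi}$.*

**Remark 1** Both outer terms of (11) are values in the true MDP. The middle term is computed from the polluted model and certifies the performance of the output.

**Proof** Fix $s$, and put

$$
q_a=r_{sa}+\gamma P_{sa\cdot}V,\qquad x_a=\bar\pi_{sa}(q_a-V_s),\qquad y_a=\check\pi_{sa}(\check q_{sa}-V_s).
$$

By (3), $y=\eta_s^\top x$, where $\eta_s=(\eta_{saj})_{a,j}$. By (10), $\Phi(y)=0$.

Let $\pi\in\Pi_\Lambda$, with $u$ and $Z$ as in (4). Then (5) gives

$$
(r^\pi+\gamma P^\pi V)_s-V_s=u^\top x/Z\le0 .
$$

Since $\mu\in\Pi_\kappa$, the probability $\pi^{\mathrm F}_{sa}$ is proportional to $w_a\bar\pi_{sa}$, where $w_a\in[1,\kappa]$ on $B_s$ and $w_a=0$ elsewhere. As $B_s=\{a:y_a\ge0\}$, we have $w^\top y\ge\langle y\rangle_+$. Lemma 1 gives $w^\top x\ge0$, that is,

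$$
(r^{\pi^{\mathrm F}}+\gamma P^{\pi^{\mathrm F}}V)_s\ge V_s .
$$

Both inequalities hold at every state, so (2) proves (11). □

Theorem 2 also gives a comparison with policies outside $\Pi_\Lambda$.

**Corollary 3** *Let $\pi$ be a policy with $\pi_{sa}\le C\bar\pi_{sa}$ for all $s,a$, and set $\epsilon=C/(C+\Lambda-1)$. Then*

$$
v^{\pi^{\mathrm F}}\ge v^{(1-\epsilon)\pi+\epsilon\bar\pi}\ge v^\pi-\frac{\epsilon}{(1-\gamma)(1-\gamma+\gamma\epsilon)}\mathbf 1. \tag{12}
$$

*If $c=c_\eta$ and $(1+\kappa)c_\pi\le1$, then $\|v^{\pi^\star}-v^{\pi^{\mathrm F}}\|_\infty\le\phi/(1-\gamma)^2$. The condition $(1+\kappa)c_\pi\le1$ always holds for $\kappa=1$.*

**Proof** The ratio of the mixture to $\bar\pi$ lies between $\epsilon$ and $\epsilon+(1-\epsilon)C=\Lambda\epsilon$. The mixture therefore belongs to $\Pi_\Lambda$, which gives the first inequality.

Couple the mixture with $\pi$ so that their states and actions agree through time $k$ with probability at least $(1-\epsilon)^{k+1}$. Their values then differ by at most $\sum_{k\ge0}\gamma^k\big(1-(1-\epsilon)^{k+1}\big)$, which is the error term in (12).

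Finally, take $\pi=\pi^\star$ and $C=1/c_\pi$. Then $1/\epsilon=1/\phi+1-(1+\kappa)c_\pi\ge1/\phi$. □

**Remark 2** The method also applies when the behavior policy is unknown and only the constants $c=c_\eta$ and $c_\pi$ of [10] are given. By (3),

$$
(1-c)\bar\pi_{sa}\le\check\pi_{sa}\le(1-c)\bar\pi_{sa}+c .
$$

One may therefore take $\mu=\check\pi$ and $\kappa=1+\phi$. This gives $\Lambda=1/c-2-\phi$, provided that this number is at least 1. The quantity $\phi$ now reduces the odds ratio instead of the value. If $|A|\ge3$ and (1) is not vacuous, then $c_\pi\le1/3$, $\phi<1/2$ and $c<1/7$. All conditions of Corollary 3 then hold, so (1) is again halved.

### 3.2 Finite-Horizon

Set $V_H=r_H$. For $h=H-1,\dots,0$, compute

$$
\check q_{hsa}=\check r_{hsa}+\check P_{hsa\cdot}V_{h+1},\qquad V_{hs}=\mathcal E_{\check\pi_{hs},0}(\check q_{hs\cdot}),
$$

and let $\pi^{\mathrm F}_{hs}$ be $\mu_{hs}$ conditioned on $\{a:\check q_{hsa}\ge V_{hs}\}$.

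**Theorem 4** *On every admissible instance, $v_h^\pi\le V_h\le v_h^{\pi^{\mathrm F}}$ for all $h$ and all $\pi\in\Pi_\Lambda$.*

**Proof** The one-state argument in the proof of Theorem 2, with $V_{h+1}$ in place of $\gamma V$, gives

$$
r_h^\pi+P_h^\pi V_{h+1}\le V_h\le r_h^{\pi^{\mathrm F}}+P_h^{\pi^{\mathrm F}}V_{h+1}.
$$

The claim follows by backward induction from $h=H$. □

### 3.3 Lower Bound

We hide one bad action among labels that look good, and one good action among labels that look bad. A learner that knows the behavior policy could try to locate them from the label frequencies. The noise on the remaining actions is chosen to erase this information.

**Theorem 5** *Let $|S|\ge3$, let $m\ge2$ be an integer, and let $L\ge1$ satisfy*

$$
\frac1c\le1+\kappa_m+\frac{m-1}{m}L,\qquad\kappa_m:=\frac{(m-1)\kappa}{m-1+\kappa}. \tag{13}
$$

*Suppose that, at some state $s_0$, a set $E$ of $2m+1$ actions has $\mu_{s_0}(E)\le c/(2m+1)$. Put $v_0=\gamma/(2(1-\gamma))$. There are $m^2$ admissible instances with the same law of recorded trajectories, and a prior of full support on them, such that:*

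*(i) the prior mean of the value of any fixed policy at $s_0$ is at most $v_0$;*

*(ii) in each instance and for each $L'\ge1$, there is $\pi\in\Pi_{L'}$ for which $v^\pi_{s_0}-v_0$ has the same sign as $L'-L$.*

**Proof** All states other than $s_0$ are absorbing and noiseless, and $\bar\pi=\mu$ there. One of them, $s_+$, has reward 1, and all other rewards are zero. From $s_0$, action $a$ leads to $s_+$ with probability $p_a$ and to another absorbing state $s_-$ otherwise. We omit the index $s_0$. A policy whose first action has law $\pi$ has value $\frac{\gamma}{1-\gamma}\pi^\top p$.

*The instances.* Split $E=U\cup W\cup\{z\}$ with $|U|=|W|=m$, and let $A_0=A\setminus E$. Define

$$
\theta=\Big(\kappa_m+\frac{m-1}{m}L\Big)^{-1},\qquad c_0=\frac{\theta}{1+\theta},\qquad
\alpha=\frac{\theta\kappa}{m-1+\kappa},\qquad\beta=\frac{\theta L}{m}.
$$

Then $c_0\le c$ by (13), and $(m-1)(\alpha+\beta)=1$. Hence $\zeta:=L-(m-1)(\alpha/\kappa+\beta)\ge0$. The instances are indexed by $(i,j)\in U\times W$. In instance $(i,j)$, let $x$ be given by the following table.

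| $a$ | $U\setminus\{i\}$ | $i$ | $W\setminus\{j\}$ | $j$ | $z$ | $A_0$ |
|---|---|---|---|---|---|---|
| $x_a$ | $\alpha$ | $-(m-1)\alpha/\kappa$ | $-\beta$ | $(m-1)\beta$ | $-\zeta$ | $0$ |

Thus $\langle x\rangle_+=1$ and $\langle x\rangle_-=L$. Set

$$
\bar\pi_i=\frac{\mu_i}{\kappa Z_i},\qquad \bar\pi_a=\frac{\mu_a}{Z_i}\quad(a\ne i),\qquad p_a=\frac12+\frac{\sigma x_a}{\bar\pi_a}.
$$

Here $Z_i\le1$ is the normalizing constant. The number $\sigma>0$ is common to all instances and small enough that every $p_a\in[0,1]$. We have $\mathrm{OR}(\mu,\bar\pi)\le\kappa$ and $\bar\pi(E)\le\mu(E)$.

*The noise.* An action $a\in E$ keeps its label with probability $1-c_0$. Otherwise it is recorded as $i$ if $x_a>0$, and as $j$ if $x_a\le0$.

For $a\in E$, put $f_a=\sum_{k\in E}\bar\pi_k\eta_{ka}$. These numbers sum to $\bar\pi(E)$, so each is at most $c/(2m+1)$. For $k\in A_0$, set

$$
\eta_{kk}=\frac{1-c}{\bar\pi(A_0)},\qquad \eta_{ka}=\frac{c/(2m+1)-f_a}{\bar\pi(A_0)}\quad(a\in E),
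$$

with all other entries zero. This row is nonnegative and sums to one, and $\eta_{kk}\ge1-c$. The instance is therefore admissible.

*The law of the data.* The label frequencies are $\check\pi_a=c/(2m+1)$ on $E$ and $\check\pi_a=(1-c)\mu_a/\mu(A_0)$ on $A_0$. They do not depend on $(i,j)$.

Let $y=\eta^\top x$. Since $x$ vanishes on $A_0$, we have $y_a=(1-c_0)x_a$ for $a\notin\{i,j\}$. Using $c_0=(1-c_0)\theta$, we also find

$$
y_i=(1-c_0)(x_i+\theta)=(1-c_0)\alpha,\qquad y_j=(1-c_0)(x_j-\theta L)=-(1-c_0)\beta .
$$

Thus $y$ is constant on $U$ and on $W$, and it does not depend on $(i,j)$ either. The probability of recording $a$ and moving to $s_+$ is $\check\pi_a/2+\sigma y_a$. All instances therefore have the same law of recorded trajectories.

*The values.* Give instance $(i,j)$ prior mass proportional to $1/Z_i$. We have $p_a-\frac12=\sigma Z_i\tilde x_a/\mu_a$, where $\tilde x$ equals $x$ except that $\tilde x_i=-(m-1)\alpha$. The sum of $\tilde x_a$ over all instances is zero for $a\ne z$ and nonpositive for $a=z$. Each $p_a$ therefore has prior mean at most $1/2$, which proves (i).

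For (ii), use (4) with $u_a=L'$ where $x_a>0$ and $u_a=1$ elsewhere. Then

$$
\pi^\top p-\frac12=\frac{\sigma(L'-L)}{Z},\qquad Z\ge1, \tag{14}
$$

which has the required sign. □

The same construction works for any finite horizon. It yields the converse to Theorem 2.

**Corollary 6** *Let $|S|\ge3$. The following statements hold for every reference policy once $|A|$ exceeds a bound depending only on $c$, $\kappa$ and, in (a), on $L'$.*

*(a) If $c\le1/(2+\kappa)$ and $L'>1/c-1-\kappa$, no learner reaches $L'$.*

*(b) If $c>1/(2+\kappa)$, there is a finite family of admissible instances, each with a behavior policy that is strictly suboptimal at $s_0$, with the following property. Any learner that improves on the behavior policy at $s_0$ in one instance is strictly worse than the behavior policy in another, both in expectation.*

**Proof** Choose $L\in(\Lambda,L')$ for (a) and $L=1$ for (b). In both cases $1/c<1+\kappa+L$, so (13) holds for large $m$. If $|A|\ge(2m+1)^2/c$, the $2m+1$ least likely actions under $\mu_{s_0}$ can serve as $E$.

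The output of a learner has the same law in all instances. By (i), its expected value at $s_0$ is at most $v_0$ in some instance, and (ii) proves (a).

For (b), property (ii) shows that $v^{\bar\pi}_{s_0}=v_0$ and that $\bar\pi$ is suboptimal in every instance. By (i), a gain in one instance forces a loss in another. □

**Remark 3** For $\kappa=1$ and $c\le1/3$, Theorem 5 bounds the reach by $\Lambda+(\Lambda+1)/(m-1)$. This holds for every behavior policy if $|A|\ge(2m+1)^2/c$, and for suitable behavior policies already at $|A|=2m+2$.

**Remark 4** For $c<1/2$, the noise matrices are strictly diagonally dominant and hence invertible. The value $v^{\bar\pi}$ is determined by the data. The vector $x$ in the proof of Theorem 2, formed with $v^{\bar\pi}$ in place of $V$, vanishes exactly when the observable vector $y$ does. Thus, for $1/3<c<1/2$, the data always reveal whether the behavior policy can be improved, but they need not reveal how.

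**Remark 5** No other expectile level $\tau'$ satisfies (11) on all admissible instances with all action sets. To see this, let $c\le1/(2+\kappa)$ and choose $L$ to give equality in (13). Then $c_0=c$ and $L\ge\Lambda$, and $L\to\Lambda$ as $m\to\infty$.

Write the value computed at level $\tau'$ as $V_{s_0}=\frac{\gamma}{1-\gamma}(\frac12+\sigma t)$. If (11) holds, then (i) and (14) give $\Lambda-L\le t\le0$, so $t\to0$. The expectile equation reads

$$
\tau'\langle y-t\check\pi\rangle_+=(1-\tau')\langle y-t\check\pi\rangle_- .
$$

Here $\langle y\rangle_+=(1-c)m\alpha\to\kappa c$ and $\langle y\rangle_-=\langle y\rangle_++L-1$. In the limit, $1-\tau'=\kappa c/(2\kappa c+\Lambda-1)$, which is the level in (9).

### 3.4 Examples

The following table lists the reach and the expectile level for a known behavior policy.

| $c$ | $0.01$ | $0.1$ | $0.2$ | $0.25$ | $0.3$ | $1/3$ |
|---|---|---|---|---|---|---|
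| $\Lambda$ | $98$ | $8$ | $3$ | $2$ | $4/3$ | $1$ |
| $\tau$ (rounded) | $0.9999$ | $0.986$ | $0.917$ | $0.833$ | $0.679$ | $0.5$ |

An experiment in [10] uses 50 actions, a uniform behavior policy, $\gamma=0.9$ and $c_\eta=0.01$. The right side of (1) is then about 101, while all values lie in $[0,10]$. For these parameters, Theorem 2 shows that $\pi^{\mathrm F}$ matches the policy that takes an optimal action with probability $2/3$ and a uniformly chosen other action otherwise. This holds in every MDP and for every discount factor.

The plug-in policy has no such guarantee, since it does not even reach 1.

**Proposition 7** *For every $c,\gamma\in(0,1)$, there is an instance with three actions, a uniform behavior policy and $c_\eta=c$ in which $v_s^{\check\pi^\star}<v_s^{\bar\pi}$ at some state.*

**Proof** Take states $0,\dots,J$ and an absorbing terminal state with zero reward. At state 0, the three actions terminate with rewards $(1,\,1-c,\,0)$, and action $a$ is recorded as $a+1$ modulo 3 with probability $c$. The polluted rewards there are $(1-c,\ 1-c+c^2,\ c-c^2)$.

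The other states are noiseless. At state $k\ge1$, the first action moves to $k-1$ with zero reward. The other two actions terminate with reward $\gamma^kg$, where $g=1-c+c^2/2$.

The plug-in policy walks to state 0 and takes the second action, so its true value at $J$ is $\gamma^J(1-c)$. The behavior policy has value at least $\gamma^J(1-3^{-J})g$ there. This is larger once $3^{-J}<c^2/2$. □

## 4 Finite-Sample Analysis of the Reach

We return to the discounted setting and assume $n$ independent samples at each state. A sample consists of a recorded action $\check a$, a reward $R\in[0,1]$ and a next state $s'$. Given the executed action $a$, the reward has mean $r_{sa}$. Some labels may never be observed.

### 4.1 Upper Bound

Let $\hat\pi$, $\hat r$ and $\hat P$ be the empirical versions of (3). Unobserved labels receive arbitrary rewards in $[0,1]$ and arbitrary transition laws. Let $N_{\rm nb}$ be a known bound, for example $|S|$, on the number of states accessible in one step from any given state. For $\delta\in(0,1)$, define

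$$
M=\frac1{1-\gamma},\qquad \ell=(|A|+N_{\rm nb}+2)\log2+\log\frac{|S|}{\delta},\qquad \Delta=M\sqrt{\frac{\ell}{cn}} .
$$

For $v\in\mathbb R^S$ and $b\in\mathbb R$, let $y_s(v,b)$ be the vector with entries $\check\pi_{sa}(\check r_{sa}+\gamma\check P_{sa\cdot}v-b)$. Let $\hat y_s(v,b)$ be its empirical version.

**Lemma 8** *Suppose that $n\ge\ell/c$. With probability at least $1-\delta$,*

$$
\big|w^\top\hat y_s(v,b)-w^\top y_s(v,b)\big|\le\Delta\,(w^\top\check\pi_s+c) \tag{15}
$$

*for all $s\in S$, $w\in[0,1]^A$, $v\in[0,M]^S$ and $b\in[0,M]$.*

**Proof** Fix $s$ and one of the two signs of the absolute value. The resulting inequality is affine in $w$ for fixed $(v,b)$, and affine in $(v,b)$ for fixed $w$. It involves at most $N_{\rm nb}$ coordinates of $v$. It therefore suffices to check at most $2^{|A|+N_{\rm nb}+1}$ vertices.

At a vertex, $w^\top\hat y_s(v,b)$ is the average of $n$ independent copies of $F=w_{\check a}(R+\gamma v_{s'}-b)$. We have $\mathbb EF=w^\top y_s(v,b)$, $|F|\le M$ and $\mathbb EF^2\le M^2w^\top\check\pi_s$.

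Let $t=\pm\Delta/M^2$, so that $|tF|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\mathbb Ee^{tF}\le\exp\big(t\,\mathbb EF+|t|\Delta\,w^\top\check\pi_s\big).
$$

By Markov's inequality, the failure probability is at most $\exp(-n|t|c\Delta)=e^{-\ell}$. A union bound over states, signs and vertices finishes the proof. □

We introduce pessimism by solving $\Phi=\xi$ in place of $\Phi=0$, with $\xi=9\kappa c\Delta$. That is,

$$
\hat V_s=\max\big\{0,\ \mathcal E_{\hat\pi_s,\xi}(\hat q_{s\cdot})\big\},\qquad \hat q_{sa}=\hat r_{sa}+\gamma\hat P_{sa\cdot}\hat V. \tag{16}
$$

The right side is a $\gamma$-contraction of $[0,M]^S$, so $\hat V$ is well defined. If $\hat V_s>0$, let $\hat\pi^{\mathrm F}_s$ be $\mu_s$ conditioned on $\{a:\hat\pi_{sa}>0,\ \hat q_{sa}\ge\hat V_s\}$. This set is nonempty because $\xi>0$. If $\hat V_s=0$, let $\hat\pi_s^{\mathrm F}=\mu_s$.

**Theorem 9** *On every admissible instance, with probability at least $1-\delta$,*

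$$
v^{\hat\pi^{\mathrm F}}\ge v^\pi-\frac{12\kappa}{(1-\gamma)^2}\sqrt{\frac{\ell}{cn}}\;\mathbf 1\qquad\text{for all }\pi\in\Pi_\Lambda. \tag{17}
$$

**Remark 6** The error tends to zero at a fixed noise rate, and no minimum count per action is required. The factor $1/c$ reflects the size of the competitor class. Since $c$ only needs to be an upper bound on $c_\eta$, one can increase it to trade reach for accuracy.

**Proof** The claim is trivial if $n<\ell/c$. Otherwise, work on the event of Lemma 8. Fix $s$, and put $b=\hat V_s$, $q_a=r_{sa}+\gamma P_{sa\cdot}\hat V$ and

$$
\hat y=\hat y_s(\hat V,b),\qquad y'=y_s(\hat V,b+\Delta),\qquad y''=y_s(\hat V,b-\Delta).
$$

By (3), $y'=\eta_s^\top x'$ and $y''=\eta_s^\top x''$, where $x'_a=\bar\pi_{sa}(q_a-b-\Delta)$ and $x''_a=\bar\pi_{sa}(q_a-b+\Delta)$. By (16), $\Phi(\hat y)\le\xi$, with equality if $b>0$. Inequality (15) becomes

$$
w^\top y'-c\Delta\le w^\top\hat y\le w^\top y''+c\Delta\qquad\text{for all }w\in[0,1]^A. \tag{18}
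$$

We first bound the competitors. The value $\Phi(y)$ is the maximum of $w^\top y$ over $w\in[c\omega,\,c\omega+1-\omega]^A\subset[0,1]^A$. Thus (18) gives $\Phi(y')\le\xi+c\Delta$. For $\pi\in\Pi_\Lambda$, formulas (4) and (5) yield

$$
\sum_a\pi_{sa}q_a=b+\Delta+\frac{u^\top x'}{Z}\le b+(9\kappa+2)\Delta. \tag{19}
$$

We next show that

$$
\sum_a\hat\pi^{\mathrm F}_{sa}q_a\ge b-\Delta. \tag{20}
$$

This is clear if $b=0$. If $b>0$, then $\hat\pi^{\mathrm F}_{sa}$ is proportional to $w_a\bar\pi_{sa}$, where $w_a\in[1,\kappa]$ on the filter set and $w_a=0$ elsewhere. Hence $w^\top\hat y\ge\langle\hat y\rangle_+$. Apply (18) to $w/\kappa$, to $\mathbf 1$ and to the indicator of $\{a:y'_a>0\}$. Using $y''=y'+2\Delta\check\pi_s$ in the last case, we get

$$
w^\top y''\ge\langle\hat y\rangle_+-\kappa c\Delta,\qquad
\langle y''\rangle\ge\langle\hat y\rangle-c\Delta,\qquad
\langle y''\rangle_+\le\langle\hat y\rangle_++(2+c)\Delta .
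$$

Since $c\le1/3$, we have $\omega\le3\kappa c$. Substituting into (6) gives

$$
(1-c)w^\top x''\ge\Phi(\hat y)-\kappa c\Delta-\omega(2+c+c^2)\Delta\ge\xi-\frac{25}{3}\kappa c\Delta\ge0,
$$

which proves (20).

Applying (2) to (19) and (20) gives $v^\pi-v^{\hat\pi^{\mathrm F}}\le(9\kappa+3)M\Delta\mathbf 1\le12\kappa M\Delta\mathbf 1$. □

### 4.2 Lower Bound

For $\kappa=1$ and $c\le1/4$, we have $\Lambda\ge\max\{2,\,1/(2c)\}$. The following standard Bayesian argument then shows that the dependence of (17) on $c$, $|A|$ and $n$ is optimal up to $\sqrt{\log|A|}$, even if every label is correct.

**Proposition 10** *Let $\Lambda\ge2$, $k\ge1$, $|A|=2k+1$, $|S|=3$ and $n\ge\Lambda k\log(2k)$. There is a behavior policy such that every learner, knowing this policy, satisfies on some noiseless instance*

$$
\max_{\pi\in\Pi_\Lambda}v^\pi_{s_0}-\mathbb E\,v^{\rm output}_{s_0}\ge\frac{\gamma}{700(1-\gamma)}\sqrt{\frac{\Lambda k}{n\log(2k)}} .
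$$

**Proof** Use the states and rewards of Theorem 5. Put $g=\log(2k)$, $N=n/(\Lambda k)\ge g$ and $d=1/(70\sqrt{Ng})<1/4$.

One action has behavior probability $1-1/\Lambda$ and success probability $1/2$. The others have equal behavior probabilities and form $k$ pairs. The two actions of pair $i$ have success probabilities $1/2+\chi_id$ and $1/2-\chi_id$, where the $\chi_i$ are independent uniform signs.

The competitor that gives weight $\Lambda$ to the better action of each pair, and weight 1 to the rest, has success probability

$$
\frac12+d\,\frac{\Lambda-1}{3\Lambda-1}\ge\frac12+\frac d5 .
$$

Let $G_i$ be the number of samples from pair $i$ that favor $\chi_i=1$, minus the number that favor $\chi_i=-1$. The posterior mean of $\chi_i$ is $\tanh(G_i\operatorname{artanh}(2d))$, whose absolute value is at most $3d|G_i|$.

For $0<t\le1$, the inequality $e^z\le1+z+z^2$ gives $\mathbb Ee^{\pm tG_i}\le\exp\big(N(2dt+t^2)\big)$. Jensen's inequality with $t=\sqrt{g/N}$ then yields

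$$
\mathbb E\max_i|G_i|\le\frac gt+N(2d+t)=2\sqrt{Ng}+2dN .
$$

The learner's mean success probability therefore exceeds $1/2$ by at most

$$
3d^2\big(2\sqrt{Ng}+2dN\big)=d\Big(\frac6{70}+\frac{6}{4900g}\Big)\le\frac d{10}.
$$

For some choice of signs, the gap in success probability is at least $d/10$. Multiplying by $\gamma/(1-\gamma)$ proves the claim. □

## 5 Conclusion and Discussion

This paper determined how much policy improvement survives unknown action noise. With a known behavior policy and many actions, the largest odds ratio that can be matched without loss is $1/c-2$. Guaranteed improvement ends at $c=1/3$, although the noise matrices remain invertible for all $c<1/2$. Uncertainty about the behavior policy reduces the reach by exactly $\kappa-1$. The optimal learner uses the IQL value recursion, so the expectile level of IQL can be read as a tolerated rate of mislabeled actions.

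Two quantitative questions remain. Our lower bound meets the upper bound as $|A|\to\infty$, and we have not determined the exact reach for a fixed number of actions. The bounds of Sect. 4 also differ in their dependence on the horizon and on $N_{\rm nb}$.

Like [10], we rely on the label being independent of the outcome given the executed action. This can fail when actions are inferred from the next state. It would be interesting to know which forms of such dependence still allow a guarantee without additive error, and whether the results extend to function approximation.

## References

1. Bellini, F., Klar, B., Müller, A., Rosazza Gianin, E.: Generalized quantiles as risk measures. Insur. Math. Econ. **54**, 41–48 (2014)
2. Bian, Z., Zhou, Y., Cui, Y.: Learning from the unseen: offline reinforcement learning with hidden actions. arXiv:2607.25241 (2026)
3. Brandfonbrener, D., Whitney, W.F., Ranganath, R., Bruna, J.: Quantile filtered imitation learning. arXiv:2112.00950 (2021)
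4. Bross, I.: Misclassification in 2 × 2 tables. Biometrics **10**, 478–486 (1954)
5. Dosemeci, M., Wacholder, S., Lubin, J.H.: Does nondifferential misclassification of exposure always bias a true effect toward the null value? Am. J. Epidemiol. **132**, 746–748 (1990)
6. Hansen-Estruch, P., Kostrikov, I., Janner, M., Kuba, J.G., Levine, S.: IDQL: implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573 (2023)
7. Kallus, N., Zhou, A.: Confounding-robust policy improvement. Adv. Neural Inf. Process. Syst. **31** (2018)
8. Kostrikov, I., Nair, A., Levine, S.: Offline reinforcement learning with implicit Q-learning. arXiv:2110.06169 (2021)
9. Laroche, R., Trichelair, P., Tachet des Combes, R.: Safe policy improvement with baseline bootstrapping. In: International Conference on Machine Learning (2019)
10. Li, H., Gangwani, T., Ying, L.: An analysis of offline model-based learning with action noise. J. Sci. Comput. **103**, 51 (2025)
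11. Molinari, F.: Partial identification of probability distributions with misclassified data. J. Econom. **144**, 81–117 (2008)
12. Petrik, M., Chow, Y., Ghavamzadeh, M.: Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842 (2016)
13. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)
14. Schur, F.: Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577 (2026)
15. Wang, Z., et al.: Critic regularized regression. Adv. Neural Inf. Process. Syst. **33** (2020)
16. Yang, R., Zhong, H., Xu, J., Zhang, A., Zhang, C., Han, L., Zhang, T.: Towards robust offline reinforcement learning under diverse data corruption. In: International Conference on Learning Representations (2024)
17. Ye, C., Yang, R., Gu, Q., Zhang, T.: Corruption-robust offline reinforcement learning with general function approximation. Adv. Neural Inf. Process. Syst. **36** (2023)
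18. Zhang, X., Chen, Y., Zhu, X., Sun, W.: Corruption-robust offline reinforcement learning. In: International Conference on Artificial Intelligence and Statistics (2022)
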